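# The Price of Saturation in Analog to Digital Converters with Shaping Filter Zeros on the Unit Circle

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the best worst-case average of $|q|^s$, $s\ge1$, attainable by a causal Analog to Digital Converter (ADC), where $q$ is the conversion error passed through a rational shaping filter. The output levels are symmetric and uniformly spaced, with step at most the length of the input range, and they extend $K$ half-steps beyond that range. The filter has no zeros outside the unit circle and at least one on it, and $k$ is the largest multiplicity of those on it. We compare the optimum, as $K\to\infty$, with that of an ADC with infinitely many levels. For $s<3$ the relative excess is asymptotic to $\frac{s}{3-s}\Lambda K^{-2/(2k-1)}$, where $\Lambda$ is a small ball constant of $(k-1)$-fold integrated Brownian motion. For $s=3$ it has exact order $K^{-4/(6k-3)}$. For $s>3$ it tends to a positive limit, which we identify. Linear error-feedback modulators satisfying the $\ell^1$ no-overload condition have excess at least of order $K^{-1/k}$. We also solve the three-level example of Osqui, Megretski and Roozbehani, whose value was known to lie in $[0.925,\,1.1875]$. The value is $1$.

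## I. INTRODUCTION AND MOTIVATION

A noise-shaping ADC reduces its error at the frequencies of interest by accepting more error elsewhere. This takes output levels beyond the range of the input. If the designer assigns zero weight to some frequency, error can accumulate there at no direct cost, until the converter runs out of levels. This paper determines how much performance must be given up to prevent that.

Most work on noise shaping optimizes the linear filter of a Delta-Sigma Modulator (DSM). The design is based either on a linear model of the quantizer [1]–[4] or on an $\ell^1$ condition that excludes overload [5]. In quantized control, Azuma and Sugie [6] found the optimal linear dynamic quantizer for a peak error criterion. Its stability requires a minimum-phase plant.

Osqui, Megretski and Roozbehani [7], [8] optimize over all causal converters. Their criterion is the worst-case average of $\phi(q)$, where $q$ is the error filtered by a transfer function $G$. They solve the first-order case and compute certified bounds for higher orders. The closest analytical result is due to Osqui and Megretski [9]. Suppose the levels have step $\delta\le2$ and $g$ is the first nonzero Markov parameter of $G$. They show that no converter beats $\phi(|g|\delta/2)$, and that a greedy DSM with infinitely many levels attains this value. If all zeros of $G$ are strictly inside the unit circle, sufficiently many levels attain it too.

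The example treated numerically in [7], [8] has a zero at $z=-1$, and its certified lower bound $0.925$ exceeds $\phi(|g|\delta/2)=0.75$. This suggests a question: *when the filter has zeros on the unit circle, does adding levels close the gap, and how fast?*

We study this for $\phi(q)=|q|^s$, $s\ge 1$, and filters without zeros outside the circle. The gap closes if and only if $s\le3$. We find its leading term for $s<3$, its order for $s=3$, and its limit for $s>3$. For simple zeros and $s<3$, the leading constant is a Dirichlet eigenvalue that depends on the arithmetic of the zero frequencies.

The proofs adapt several known ideas. Averaging a terminal cost over random completions of the play goes back to Cover [10]. We combine this with Lindeberg replacement for a smoothed maximum, as in Chatterjee [11], and with the logarithmic transformation of exit probabilities [12]. Diffusive limits of deterministic games appear in Kohn and Serfaty [13], and a Brownian control limit for online balancing of random vectors appears in [14]. Here the inputs are adversarial, and a hard constraint must hold for all time.

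Section II formulates the problem and Section III recasts it as a rounding game. Section IV states the main results, Section V solves the example, and Section VI concludes. The longer proofs are in the Appendix.

### Notation and Terminology

- Time is written as a subscript. Sequences vanish at negative times, and transfer functions act on them causally.
- $\|F\|_1$ is the $\ell^1$ norm of the impulse response of $F$, and $x_+=\max\{x,0\}$.
- A *coset* is a set $\tau+2\mathbb Z$ with $\tau\in\mathbb R$.
- $\xi,\xi_0,\xi_1,\dots$ are independent standard normal variables.
- The positive constants $c,C$ may change from line to line. They may depend on $G$ and $s$, but never on the output levels.

## II. PROBLEM FORMULATION

### A. Converters and Their Performance

We use the model of [7], [8]. An ADC is a deterministic causal map $\Psi$ from inputs $r_n\in[-1,1]$ to outputs $u_n\in U$. We take
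$$U=\{-R,-R+\delta,\dots,R\},\qquad R>1,\quad 0<\delta\le2,$$
and define the *headroom* $K=2(R-1)/\delta$. Let $G\neq0$ be a real, strictly proper rational function and put $q=G(r-u)$. For $s\ge1$, the optimal performance is
$$\gamma=\inf_\Psi\ \sup_r\ \limsup_{N\to\infty}\frac1N\sum_{n<N}|q_n|^s .$$

Write $G(z)=gz^{-d}\,b(z^{-1})/a(z^{-1})$, where $a,b$ are coprime polynomials with $a(0)=b(0)=1$. We study the normalized performance
$$J=\frac{\gamma}{(|g|\delta/2)^s}.$$
With infinitely many levels, $J=1$ [9].

### B. The Shaping Filter

**Assumption 1.** $G$ has no finite zero with $|z|>1$, and the set $Z$ of its zeros with $|z|=1$ is nonempty.

Nothing is assumed about the poles. Let $m=|Z|$, let $k$ be the largest multiplicity of a zero in $Z$, and put
$$\alpha_\zeta=\lim_{z\to\zeta}\,(1-\zeta z^{-1})^k\,\frac{a(z^{-1})}{b(z^{-1})},\qquad\zeta\in Z.$$
Consider the $m$-dimensional real Euclidean space
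$$E=\{y\in\mathbb C^Z:\ y_{\bar\zeta}=\overline{y_\zeta}\}$$
and the vectors $v_n=(\zeta^{-n})_{\zeta\in Z}\in E$. Then $|v_n|^2=m$ and $\langle y,v_n\rangle=\sum_\zeta y_\zeta\zeta^n$. Summing geometric series gives, uniformly over intervals $I\subset\mathbb Z$,
$$\sum_{n\in I}v_nv_n^{\mathsf T}=|I|\,\mathrm{Id}+O(1).\tag{1}$$
The filter determines a nonzero seminorm on $E$:
$$\|y\|_G=\sup_{n\in\mathbb Z}\Big|\sum_{\zeta\in Z}\alpha_\zeta y_\zeta\zeta^n\Big|.$$

## III. OUR APPROACH

### A. A Rounding Game

Put $w=2(r-u)/\delta$ and $e=(b/a)w$. Then $q_{n+d}=(g\delta/2)e_n$, so $J$ is the optimal worst-case average of $|e_n|^s$. If $h$ is the impulse response of $a/b$, then
$$w_n=e_n+\pi_n,\qquad \pi_n=\sum_{j\ge1}h_je_{n-j}.$$
The condition $u_n\in-R+\delta\mathbb Z$ says that $e_n$ lies in the coset $2(r_n+R)/\delta-\pi_n+2\mathbb Z$. We therefore consider a game in which, at each step, an adversary names a coset and the converter picks $e_n$ in it. The *excess* of a step is $|e_n|^s-1$.

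**Lemma 1.**

(a) A converter rule that guarantees $|w_n|\le K$ for all $n$ defines an ADC with outputs in $U$.

(b) Against any ADC, any adversary rule can be realized by an input for which $|w_n|\le\max\{K+2,|e_n|\}$ for all $n$.

*Proof.* In (a), $|u_n|\le1+\delta K/2=R$. In (b), if $\pi_n\ge0$, realize the required coset with $r_n\in[-1,-1+\delta]$. Then $e_n\le w_n\le K+2$. If $\pi_n<0$, use $r_n\in[1-\delta,1]$. Since the ADC is deterministic, this construction produces a fixed input sequence. ∎

Always naming the odd integers shows that $J\ge1$.

### B. One Step with a Linear Value Function

If the future cost is linear in $e$ with slope $p$, the value of one step is
$$H(p)=\sup_\tau\ \inf_{e\in\tau+2\mathbb Z}\big(|e|^s+pe\big).$$
Put $\kappa=(3-s)/s$, and for $|\tau|\le1$ define
$$p(\tau)=\frac{(1-\tau)^s-(1+\tau)^s}{2},\qquad \psi(\tau)=\frac{(1-\tau)(1+\tau)^s+(1+\tau)(1-\tau)^s}{2}.$$
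Thus $\psi(\tau)=\mathbb E|\omega_\tau|^s$, where $\omega_\tau$ is the mean-zero random variable with values $\tau\pm1$.

**Lemma 2.**

(a) $H(p(\tau))=\psi(\tau)$ for $|\tau|\le1$, and $H(p)\le0$ for $|p|\ge2^{s-1}$. As $p\to0$,
$$H(p)=1-\kappa p^2/2+O(p^4).\tag{2}$$

(b) Let $s\le3$. Put $\sigma=2$ if $s<3$ and $\sigma=4$ if $s=3$. For every $P$ there is $c>0$ such that, for $|p|\le P$, each coset contains an $e$ with $|e|\le2$ and $|e|^s+pe\le1-c|p|^\sigma$.

*Proof.* The convex function $|e|^s+p(\tau)e$ has equal values at $\tau\pm1$. Averaging over $\omega_\tau$ shows that this value is $\psi(\tau)$. Every coset meets $[\tau-1,\tau+1]$, and the coset $\tau+1+2\mathbb Z$ avoids its interior. Hence $H(p(\tau))=\psi(\tau)$.

The values $p(\tau)$ fill $[-2^{s-1},2^{s-1}]$. For $|p|\ge2^{s-1}$, any $e$ with $|e|\le2$ and $pe\le0$ satisfies $|e|^s+pe\le0$. Expansion (2) follows from
$$p(\tau)=-s\tau+O(\tau^3),\qquad\psi(\tau)=1-s(3-s)\tau^2/2+O(\tau^4).$$
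Finally, $\mathbb E|\omega_\tau|^3=1-\tau^4$, so $\psi(\tau)\le(1-\tau^4)^{s/3}$ for $s\le3$. Together with (2), this gives (b). ∎

The sign change of $\kappa$ is the source of the transition at $s=3$.

### C. Two Constants

Let $W^1$ be standard Brownian motion in $E$. Put $W^{j+1}(t)=\int_0^tW^j$ and $W=(W^1,\dots,W^k)$. Define
$$P_L(x)=\mathbb P\Big(\sup_{t\le L}\|W^k(t)\|_G\le x\Big),\qquad \Lambda_G=-\lim_{L\to\infty}\frac{\log P_L(1)}{L}.$$
The Appendix shows that the limit exists and that $0<\Lambda_G<\infty$. For $s>3$, define
$$\bar H(y)=\lim_{N\to\infty}\frac1N\sum_{n=n_0}^{n_0+N-1}H(\langle y,v_n\rangle),\qquad J_*=\sup_{y\in E}\bar H(y).$$
Here $H$ is locally Lipschitz, because its minimizers are bounded for bounded $p$. Approximating $H$ by polynomials shows that the limit exists, does not depend on $n_0$, and is uniform in $n_0$ and in bounded $y$.

## IV. THEORETICAL STATEMENTS

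Theorems 1 and 2 are proved in the Appendix.

**Theorem 1.** Fix $s\ge1$ and a filter $G$ satisfying Assumption 1. The following hold as $K\to\infty$, uniformly in $\delta\in(0,2]$.

(i) If $s<3$, then
$$J=1+\Big(\frac{s}{3-s}\,\Lambda_G+o(1)\Big)K^{-2/(2k-1)}.$$

(ii) If $s=3$, then $cK^{-4/(6k-3)}\le J-1\le CK^{-4/(6k-3)}$.

(iii) If $s>3$, then $J\to J_*$, and $1<J_*<\infty$. Moreover, $J\ge J_*$ for every $K$.

The theorem covers both adding levels at a fixed step and refining the step within a fixed range.

**Corollary 1.** Suppose in addition that $k=1$ and $s<3$. Let $\lambda_1$ be the first Dirichlet eigenvalue of $-\Delta$ on $\Omega=\{y\in E:\|y\|_G<1\}$. Then
$$J-1\sim\frac{s\,\lambda_1}{2(3-s)K^2}.$$

*Proof.* All $\alpha_\zeta$ are nonzero, so $\Omega$ is a bounded convex domain. The probability that Brownian motion stays in it decays at the exponential rate $\lambda_1/2$. ∎

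**Remark 1.** If $Z$ consists of one simple real zero, then $\Lambda_G=\pi^2\alpha_\zeta^2/8$. If $Z$ is a simple pair $e^{\pm i\vartheta}$ with $\vartheta/\pi$ irrational, then $\Omega$ is a disc of radius $1/(\sqrt2|\alpha_\zeta|)$. In that case $\Lambda_G=j_0^2|\alpha_\zeta|^2$, where $j_0$ is the first positive zero of the Bessel function of order zero. If instead $\vartheta/\pi$ has denominator $n$ in lowest terms, $\Omega$ is a regular $2n$-gon circumscribed about this disc. Hence $\Lambda_G/|\alpha_\zeta|^2$ drops discontinuously at every rational value of $\vartheta/\pi$ in $(0,1)$.

**Remark 2.** If $Z=\{1\}$ or $Z=\{-1\}$, Lemma 2 gives $J_*=\max\psi$. For $s=4$ we have $\psi(\tau)=(1-\tau^2)(1+3\tau^2)$, so $J_*=4/3$.

We next compare the optimum with conventional designs. Given $\Theta(z)=1+\sum_{j\ge1}\theta_jz^{-j}$ with real coefficients, a *linear error-feedback DSM* rounds
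$$y_n=r_n-\frac\delta2\sum_{j\ge1}\theta_j\nu_{n-j}$$
to a nearest level $u_n$ and sets $\nu_n=2(y_n-u_n)/\delta$. The usual no-overload condition is $\|\Theta\|_1\le K+2$. By induction it ensures $|y_n|\le R+\delta/2$ and $|\nu_n|\le1$.

**Theorem 2.** Under Assumption 1, every linear error-feedback DSM with $\|\Theta\|_1\le K+2$ has normalized performance at least $1+c(K+2)^{-1/k}$, where $c>0$ depends only on $G$.

Since $1/k<2/(2k-1)$, such modulators miss the optimal rate for every $s<3$, whatever their order.

## V. EXAMPLE

The filter considered in [7], [8] is
$$G(z)=\frac{z+1}{z(z-1)}.$$
Here $g=1$, $Z=\{-1\}$, $k=1$ and $\alpha_{-1}=2$. For $s=1$, Corollary 1 gives $J-1\sim\pi^2/(4K^2)$. The three-level case studied in those papers can be solved exactly.

**Theorem 3.** For this filter, $s=1$ and $U=\{-1.5,0,1.5\}$, we have $\gamma=1$, and the infimum is attained.

*Proof.* Let $x_0=0$ and $x_{n+1}=x_n+4(r_n-u_n)$, so that $4q_{n+1}=x_n+x_{n+1}$. Put $\lambda=\sqrt2-1$ and define the even convex function
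$$V(x)=\lambda(|x|-1+\lambda)_++2\sum_{j\ge0}(|x|-3-\lambda-2j)_+ .$$
By symmetry it suffices to describe strategies at states $x\ge0$. Let $F(x')=|x+x'|+V(x')$ and
$$t=\begin{cases}3-(x-V(x))/\sqrt2,&0\le x\le3+\lambda,\\ x-2,&x\ge3+\lambda.\end{cases}$$

Suppose $x\le3+\lambda$, and put $y=3-t$. Since $1-\lambda=\sqrt2\lambda$, we have $y=x/\sqrt2\le\lambda$ for $x\le1-\lambda$, and $y=\lambda+V(x)$ otherwise. Hence
$$0\le y\le2-\lambda,\qquad(y-\lambda)_+=V(x),\qquad x\le3+y.$$
Using $\lambda(2+\lambda)=1$, we obtain
$$F(t)=4+x-\sqrt2y=4+V(x),$$
$$F(t-6)=4-x+\sqrt2y+2(y-\lambda)_+=4+V(x).$$

Suppose $x\ge3+\lambda$. Then $V(x)-V(x-2)=2x-6$, so again $F(t)=4+V(x)$. The difference
$$F(t)-F(t-6)=|2x-2|-|2x-8|+V(x-2)-V(x-8)$$
is nondecreasing in $x$ by convexity. It vanishes at $x=3+\lambda$, where the two formulas for $t$ agree. Thus $F(t-6)\le F(t)$.

*Upper bound.* In both cases $x-2\le t\le x+8$, so $x+4r\in[t-12,t+6]$. The ADC can therefore place the next state in $[t-6,t]$. By convexity of $F$,
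$$|x_n+x_{n+1}|+V(x_{n+1})\le4+V(x_n).\tag{3}$$
Summing and using $V\ge0$ shows that this ADC has performance at most $1$.

*Lower bound.* If $x\le3+\lambda$, choose $r$ with $x+4r\in t+6\mathbb Z$. The next state then avoids $(t-6,t)$. If $x>3+\lambda$, choose $r=1$. The next state is then at least $t>0$, and $F$ increases on $[0,\infty)$. In both cases (3) is reversed for every ADC, so
$$\sum_{n<N}|x_n+x_{n+1}|\ge4N-V(x_N).$$
If $x_N$ is bounded along a subsequence, the performance is at least $1$. Otherwise $|x_n+x_{n+1}|\ge2|x_n|-10\to\infty$, and the performance is infinite. ∎

## VI. CONCLUSION

For uniform output levels and filters satisfying Assumption 1, the cost of saturation vanishes with growing headroom exactly when $s\le3$. For $s<3$, its leading term is $s/(3-s)$ times the rate at which an associated Gaussian process exceeds the headroom. We have not determined the constant at $s=3$ or the speed of convergence for $s>3$, and we have not treated zeros outside the unit circle.

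## VII. APPENDIX

### A. Gaussian Facts and the Slow State

We use three published results. In the first two, $Y$ is a centered Gaussian vector or continuous process, and $\mathcal A,\mathcal B$ are closed symmetric convex sets.

- **(F1)** [15] $\mathbb P(Y+y\in\mathcal A)\le\mathbb P(Y\in\mathcal A)$ for every $y$.
- **(F2)** [16] $\mathbb P(Y\in\mathcal A\cap\mathcal B)\ge\mathbb P(Y\in\mathcal A)\,\mathbb P(Y\in\mathcal B)$.
- **(F3)** [17] If $Y$ is scalar $(j-1)$-fold integrated Brownian motion, then $-\log\mathbb P(\sup_{[0,1]}|Y|\le\varepsilon)=O(\varepsilon^{-2/(2j-1)})$ as $\varepsilon\to0$.

The Markov property of $W$ and (F1) give $P_{L+L'}(1)\le P_L(1)P_{L'}(1)$. Since $P_1(1)<1$, the limit $\Lambda_G$ exists and is positive.

By (F3) and scaling, a coordinate of $W^j$ stays in $[-B,B]$ up to time $L$ with probability at least $\exp(-CLB^{-2/(2j-1)})$ for large $L$. With (F2), this shows that $\Lambda_G<\infty$. It also shows that for each $\eta>0$ there is $B\ge1$ such that, for all large $L$,
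$$\mathbb P\big(\|W^k(t)\|_G\le1\text{ and }|W(t)|\le B\text{ for all }t\le L\big)\ge \exp(-(\Lambda_G+\eta)L).\tag{4}$$

For a large time scale $T$, define the *slow state* $X_n=(X_n^1,\dots,X_n^k)\in E^k$ by
$$X_n^j=T^{-1/2}\sum_{i<n}\frac{((n-i)/T)^{j-1}}{(j-1)!}\,v_ie_i .$$
Its increments are $O(|X_n|/T+T^{-1/2}|e_n|)$. By partial fractions, $h_n$ is a summable sequence plus $\sum_\zeta\zeta^nQ_\zeta(n)$, where $Q_\zeta(n)$ equals $\alpha_\zeta n^{k-1}/(k-1)!$ plus terms of lower degree. Consequently
$$T^{1/2-k}w_n=\sum_\zeta\alpha_\zeta\zeta^nX^k_{n,\zeta}+O\Big(\frac{|X_n|}{T}+T^{-1/2}\max_{i\le n}|e_i|\Big).\tag{5}$$

**Lemma 3.** Let $e_n=\xi_n$. As $T\to\infty$, the process $X_{\lfloor tT\rfloor}$ converges in law to $W(t)$ in the uniform topology on bounded intervals. Also, $T^{1/2-k}\max_{n<LT}|w_n|$ converges in law to $\sup_{t\le L}\|W^k(t)\|_G$.

*Proof.* For $X^1$, use (1) and the functional central limit theorem. The other components follow by summation by parts.

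Given $\eta>0$, compactness yields $n_1$ such that restricting the supremum in $\|y\|_G$ to $|n|\le n_1$ loses at most a factor $1-\eta$, for every $y$. The map $(y_\zeta)\mapsto(\zeta y_\zeta)$ preserves the seminorm, so the same holds for every translate of this window. The largest oscillation of $X$ over such windows tends to zero in probability, as does the error term in (5). Letting $\eta\to0$ proves the second claim. ∎

Starting from rest at a time $n_0$ only multiplies the coordinates of $X$ by $\zeta^{-n_0}$. This preserves $|\cdot|$ and $\|\cdot\|_G$, so our uses of Lemma 3 are uniform in the starting time.

We also need an input that steers the slow state toward zero. Given $X_{n_0}$, let $y$ be the $E$-valued polynomial of degree less than $k$ with $y^{(k-j)}(0)=X^j_{n_0}$. With zero input, the state $i$ steps later is $(y^{(k-1)},\dots,y)(i/T)$. Fix a smooth function $\varrho:[0,\infty)\to[0,1]$ equal to $1$ near $0$ and to $0$ on $[1,\infty)$. For $0<t\le1$, put
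$$Y(x)=\varrho(x/t)\,y(x),\qquad\mu_{n_0+i}=T^{-1/2}\langle Y^{(k)}(i/T),v_{n_0+i}\rangle.\tag{6}$$
By (1), summation by parts and Taylor's formula with integral remainder, the input $e=\mu$ gives
$$X_{n_0+i}=(Y^{(k-1)},\dots,Y)(i/T)+O(1/T).\tag{7}$$
For fixed $t$, this is uniform in $n_0$ and in bounded $|X_{n_0}|$ and $i/T$.

### B. Replacing the Game by a Gaussian Integral

In Subsections B–D we assume $1\le s\le3$. Define $\mathcal E[Y]=-\kappa^{-1}\log\mathbb E\exp(-\kappa Y)$ if $s<3$, and $\mathcal E[Y]=\mathbb EY$ if $s=3$.

**Lemma 4.** Let $V\in C^3(\mathbb R)$ satisfy $|V^{(j)}|\le\varepsilon_j$ for $j=1,2,3$, with $\varepsilon_1$ sufficiently small. Put $F(e)=|e|^s+V(e)$. There exist $\tau=O(\varepsilon_1)$ and
$$F_*=1+\mathcal E[V(\xi)]+O(\varepsilon_1\varepsilon_2+\varepsilon_3+\kappa\varepsilon_1^3+\varepsilon_1^4)$$
such that $F\le F_*$ on $[\tau-1,\tau+1]$, and $F(e)\ge F_*+\frac12(|e|-2)_+$ on $\tau+1+2\mathbb Z$.

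*Proof.* The intermediate value theorem gives $\tau=O(\varepsilon_1)$ with $F(\tau+1)=F(\tau-1)$. Call this value $F_*$, so that $F_*=1+V(0)+O(\varepsilon_1)$. For $|e|\ge1/2$ we have $\operatorname{sgn}(e)F'(e)\ge3/4-\varepsilon_1\ge1/2$. For $|e|\le1/2$ we have $F(e)\le1/2+V(0)+\varepsilon_1<F_*$. This proves both inequalities.

Next, $F_*=\mathbb EF(\omega_\tau)=\psi(\tau)+\mathbb EV(\omega_\tau)$, and $\omega_\tau$ has mean $0$ and variance $1-\tau^2$. The choice of $\tau$ gives
$$p(\tau)=\tfrac12\big(V(\tau+1)-V(\tau-1)\big)=V'(0)+O(\varepsilon_2),\qquad|p(\tau)|\le\varepsilon_1.$$
By (2) and Taylor's formula,
$$F_*=1+V(0)+\tfrac12V''(0)-\tfrac\kappa2V'(0)^2+O(\varepsilon_1\varepsilon_2+\varepsilon_3+\varepsilon_1^4).$$
It remains to check that
$$\mathcal E[V(\xi)]=V(0)+\tfrac12V''(0)-\tfrac\kappa2V'(0)^2+O(\varepsilon_1\varepsilon_2+\varepsilon_3+\kappa\varepsilon_1^3).$$
For $\kappa=0$ this is Taylor's formula. For $\kappa>0$, expand $f=\exp(-\kappa(V-V(0)))$, whose third derivative at $x$ is
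$$O\big((\varepsilon_3+\varepsilon_1\varepsilon_2+\varepsilon_1^3)\exp(\kappa\varepsilon_1|x|)\big).$$
The quantity $\mathbb Ef(\xi)-1$ is both $O(\varepsilon_1)$ and $O(\varepsilon_2+\varepsilon_1^2)$. Taking the logarithm therefore adds an error $O(\varepsilon_1\varepsilon_2+\varepsilon_1^3)$. ∎

**Lemma 5.** Fix $A>0$ and $0<x_1<x_2$. If $s<3$, fix $M>0$. If $s=3$, let $M=\theta T^{1/3}$ with $\theta\in(0,1]$ fixed. Consider a block of $N\le AT$ moves $e_0,\dots,e_{N-1}$ and at most $AT$ affine functions of them, with linear coefficients bounded by $AT^{-1/2}$. Let $\ell^*$ be the largest absolute value of these functions.

For large $T$ there is $\Phi:\mathbb R^N\to[0,M]$, equal to $0$ when $\ell^*\le x_1$ and to $M$ when $\ell^*\ge x_2$, with the following properties. Put
$$V_n=\mathcal E[\Phi(e_0,\dots,e_{n-1},\xi_n,\dots,\xi_{N-1})].$$

(a) The converter can ensure $|e_i|\le2$ and, for every $n\le N$,
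$$\sum_{i<n}(|e_i|^s-1)+V_n\le V_0+\epsilon_T.$$

(b) The adversary can ensure
$$\sum_{i<N}(|e_i|^s-1)+\Phi\ge V_0-\epsilon_T+\tfrac12\sum_{i<N}(|e_i|-2)_+.$$

Here $\epsilon_T=o(1)$ if $s<3$, and $\epsilon_T=(C\theta^4+o(1))T^{1/3}$ if $s=3$, with $C$ independent of $\theta$. The estimates are uniform over the affine functions.

*Proof.* Call the functions $\ell_i$. Put $\beta=\log^2T$ and
$$\tilde\ell=\beta^{-1}\log\sum_i2\cosh(\beta\ell_i).$$
Then $\ell^*\le\tilde\ell\le\ell^*+O(1/\log T)$. The $j$-th derivative of $\tilde\ell$ in one move is $\beta^{j-1}$ times the $j$-th cumulant of a random variable bounded by $AT^{-1/2}$.

Take $\Phi=M\chi(\tilde\ell)$, where $\chi$ is a fixed smooth function with values in $[0,1]$, equal to $0$ up to $(x_1+x_2)/2$ and to $1$ from $x_2$ on. The first three derivatives of $\Phi$ in any one move are bounded by
$$\varepsilon_j=CM\beta^{j-1}T^{-j/2},\qquad j=1,2,3.$$
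The functions $V_n$ inherit these bounds. For $s=3$ this follows by linearity. For $s<3$ it follows from the chain rule, with $C$ depending on $M$, because $\mathbb E\exp(-\kappa\Phi)\in[\exp(-\kappa M),1]$.

We have $V_n=\mathcal E[V_{n+1}(e_0,\dots,e_{n-1},\xi)]$ and $V_N=\Phi$. At step $n$, apply Lemma 4 to $V_{n+1}$ as a function of $e_n$. The converter picks a point of $[\tau-1,\tau+1]$, and the adversary names $\tau+1+2\mathbb Z$. Now sum over the steps. The total error is $O(\beta^2T^{-1/2})$ for $s<3$, and $O(\beta^2T^{1/6}+\theta^4T^{1/3})$ for $s=3$. ∎

**Proof of the lower bounds in Theorem 1(i), (ii).** Let $T^{k-1/2}=K$, and divide time into blocks of length $N=\lceil LT\rceil$. In each block apply Lemma 5(b) to the functions $w_n/K$, with $x_1=1+\eta$ and $x_2=1+2\eta$. Their linear coefficients are $h_j/K=O(T^{-1/2})$. Earlier blocks affect only their constant terms. Realize the adversary's rule by Lemma 1(b).

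If all $|e_n|\le K$ in a block, then $\ell^*\le1+2/K$, so $\Phi=0$ for large $K$. Otherwise the last term in Lemma 5(b) is at least $(K-2)/2$. This exceeds $M\ge\Phi$ for large $K$, since $K\ge\sqrt T$. In both cases the block has excess at least $V_0-\epsilon_T$.

By (F1) and Lemma 3, Gaussian moves satisfy $\mathbb P(\ell^*\le x_2)\le P_L(x_2)+o(1)$, uniformly in the earlier blocks. For $s<3$, this gives
$$\liminf_{K\to\infty}T(J-1)\ge-\frac{1}{\kappa L}\log\big(P_L(1+2\eta)+\exp(-\kappa M)\big).$$
Let $M\to\infty$, then $\eta\downarrow0$, then $L\to\infty$. The right side tends to $\Lambda_G/\kappa$.

For $s=3$, take $L=1$ and $\eta=1/2$. Each block has excess at least
$$\big(\theta(1-P_1(2))-C\theta^4-o(1)\big)T^{1/3}.$$
A small fixed $\theta$ gives $J-1\ge cT^{-2/3}=cK^{-4/(6k-3)}$. ∎

### C. Resetting the State

Lemma 5(a) does not prevent the adversary from pushing the state to the boundary. The next two lemmas let the converter bring it back at a controlled cost. Put $D_N=1$ if $s<3$, and $D_N=N^{1/3}$ if $s=3$.

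**Lemma 6.** Fix $A>0$. Consider an interval of $N$ steps, with $N$ large, and numbers $|\mu_n|\le AN^{-1/2}$. Let $S_n=\sum_{i<n}v_i(e_i-\mu_i)$, summed from the start of the interval. The converter can ensure $|e_n|\le3$ and $|S_n|^2\le(1+16m)N$ throughout, with total excess at most $C(A)D_N$.

*Proof.* Start with $\Gamma=N$ and update
$$\Gamma_{n+1}=\Gamma_n-2\langle S_n,v_n\rangle(e_n-\mu_n).$$
We may assume $|\mu_n|\le1/2$. As long as $|e_n|\le3$,
$$|S_n|^2+\Gamma_n=N+m\sum_{i<n}(e_i-\mu_i)^2\le(1+16m)N.\tag{8}$$
We will keep $\Gamma_n>0$. Put $P=108$, let $D\ge8P$, and set $p=2D\langle S_n,v_n\rangle/\Gamma_n$. Then
$$\Gamma_{n+1}/\Gamma_n=1-p(e_n-\mu_n)/D.$$

If $|p|\ge P$, choose $e_n$ opposite in sign to $p$ with $1\le|e_n|\le3$. Then
$$D\log(\Gamma_{n+1}/\Gamma_n)\ge D\log\big(1+P/(2D)\big)\ge P/4\ge|e_n|^s.$$

If $|p|<P$, choose $e_n$ by Lemma 2(b). Then $|p(e_n-\mu_n)/D|\le1/2$, so $\Gamma_{n+1}>0$. The inequality $-\log(1-x)\le x+x^2$ for $|x|\le1/2$ gives
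$$|e_n|^s-1-D\log(\Gamma_{n+1}/\Gamma_n)\le-c|p|^\sigma+16p^2/D+|p\mu_n|.$$
For $s<3$, take $D$ to be a large constant. The right side is then at most $C\mu_n^2\le C(A)/N$. For $s=3$, take $D=N^{1/3}$. The right side is then at most $C(D^{-2}+|\mu_n|^{4/3})\le C(A)N^{-2/3}$.

Summing over the steps, the logarithms telescope to at most $D\log(1+16m)$ by (8). The bound on $S_n$ also follows from (8). ∎

**Lemma 7.** For all $B',\eta>0$ there are $t\in(0,1]$ and $C_*$ with the following property. For large $T$, from any state with $|X_{n_0}|\le B'$, the converter can reach $|X|\le\eta$ in $\lceil tT\rceil$ steps, with total excess at most $C_*D_T$. During these steps,
$$|e_n|\le3,\qquad|X_n|\le C_*,\qquad\|X_n^k\|_G\le\|X^k_{n_0}\|_G+\eta.$$

*Proof.* Apply Lemma 6 to the input $\mu$ in (6), with $N=\lceil tT\rceil$. By summation by parts, the input $e-\mu$ contributes at most $CT^{-1/2}\max|S_n|\le C\sqrt t$ to the state. This constant $C$ does not depend on $t$ or $B'$.

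The rest of the state is given by (7). It is bounded in terms of $B'$ and $t$, and it is $O(1/T)$ at the end. Moreover, for all $x\ge0$,
$$\|Y(x)\|_G\le\|X^k_{n_0}\|_G+CB't.$$
Choose $t$ small and then $T$ large. ∎

### D. Proof of the Upper Bounds in Theorem 1(i), (ii)

For $s=3$, apply Lemma 7 repeatedly with $B'=\eta=1$. The average excess is $O(T^{-2/3})$, and (5) gives $|w_n|\le CT^{k-1/2}$. Choose $T$ with $CT^{k-1/2}=K$ and use Lemma 1(a).

Now let $s<3$ and fix $\eta\in(0,1)$. Choose $B$ as in (4), and define a norm on $E^k$ by
$$\rho(X)=\max\{\|X^k\|_G,\ |X|/B\}.$$
Choose finitely many linear functionals whose largest absolute value $\rho'$ satisfies $\rho/(1+\eta)\le\rho'\le\rho$. The converter works in cycles, each starting with $|X|\le\eta$. Below, $C_1$ and $C_2$ depend only on $G$. The numbers $L$ and $M$ are chosen in Step 3, and $T$ is taken large last.

*Step 1: the initial value.* At the start of a cycle, apply Lemma 5 to the next $N=\lceil LT\rceil$ moves, with $\ell^*=\max_n\rho'(X_n)$.

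Let $\mu$ be the input (6) with $t=1$. Then $\sum\mu_n^2\le C$. By (7), its trajectory satisfies $\rho\le C\eta+o(1)$. Both constants depend only on $G$.

Let $\mathcal A\subset\mathbb R^N$ be the symmetric set of inputs whose response from rest satisfies $\rho<1+\eta$ throughout the block. For the standard Gaussian vector $\boldsymbol\xi\in\mathbb R^N$, symmetry gives
$$\mathbb P(\boldsymbol\xi\in\mu+\mathcal A)=\exp(-|\mu|^2/2)\,\mathbb E\big[1_{\mathcal A}(\boldsymbol\xi)\cosh\langle\mu,\boldsymbol\xi\rangle\big]\ge\exp(-|\mu|^2/2)\,\mathbb P(\boldsymbol\xi\in\mathcal A).$$
By Lemma 3 and (4), Gaussian moves therefore satisfy
$$\mathbb P(\ell^*\le1+C_1\eta)\ge\exp\big(-(\Lambda_G+\eta)L-C_1\big).$$
Take $x_1=1+C_1\eta$ and $x_2=x_1+\eta$. Whatever the value of $M$,
$$V_0\le\big((\Lambda_G+\eta)L+C_1\big)/\kappa.\tag{9}$$

*Step 2: the cycle.* Follow Lemma 5(a) until $\rho'(X_n)\ge x_2$ or $N$ steps have passed. The increments of $X$ are $o(1)$, so $\rho(X_n)\le1+C_2\eta$ up to and including the stopping time. Then apply Lemma 7 with $B'=(1+C_2)B$. This ends the cycle with $|X|\le\eta$. The additional excess is at most $C_*$, which does not depend on $L$ or $M$.

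*Step 3: the cost.* Choose $L$ so large that (4) holds and $\eta L\ge C_1/\kappa+1+C_*$. Put
$$M=L\big((\Lambda_G+\eta)/\kappa+\eta\big).$$
By (9), $V_0+\epsilon_T+C_*\le M$ for large $T$.

If the first phase stops with $\rho'(X_n)\ge x_2$, then $\Phi=M$ for every completion of the block. Hence $V_n=M$, and the whole cycle has excess at most $0$. Otherwise the cycle lasts at least $LT$ steps, and its excess is at most $M$ because $V_N\ge0$. Cycle lengths and moves are bounded, so the long-run average excess is at most $M/(LT)$.

*Step 4: the headroom.* At all times $|e_n|\le3$ and $\|X^k_n\|_G\le1+(C_2+1)\eta$, while $|X_n|$ is bounded independently of $T$. By (5), for large $T$,
$$|w_n|\le\big(1+(C_2+2)\eta\big)T^{k-1/2}.$$
Choose $T$ so that the right side equals $K$. Lemma 1(a) gives
$$\limsup_{K\to\infty}K^{2/(2k-1)}(J-1)\le\big(1+(C_2+2)\eta\big)^{2/(2k-1)}\Big(\frac{\Lambda_G+\eta}{\kappa}+\eta\Big).$$
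Letting $\eta\downarrow0$ completes the proof. ∎

### E. Proof of Theorem 1(iii)

By (1) and (2), $\bar H(y)=1-\kappa|y|^2/2+O(|y|^4)$. Since $\kappa<0$, we get $J_*>1$. Choosing $e$ opposite in sign to $p$ with $2\le|e|\le4$ shows that
$$H(p)\le4^s-2|p|,\tag{10}$$
so $J_*<\infty$.

*Lower bound.* Fix $y\in E$ and put $p_n=\langle y,v_n\rangle$. The adversary names cosets on which $|e_n|^s+p_ne_n\ge H(p_n)$. We may assume that the resulting average cost is finite, so $e_n=O(n^{1/s})=o(n)$.

Multiply the identity $a(z^{-1})e=b(z^{-1})w$ at time $n$ by $\zeta^{-n}$, where $\zeta\in Z$, and sum over $n<N$. The sequence $w$ is bounded because $U$ is finite. Since $b(\zeta^{-1})=0\ne a(\zeta^{-1})$, we obtain $\sum_{n<N}\zeta^{-n}e_n=o(N)$. Hence $\sum_{n<N}p_ne_n=o(N)$, and $J\ge\bar H(y)$.

*Upper bound.* Fix $\eta\in(0,1)$. First let $\mu_n$ be any numbers determined by the past, with $|\mu_n|\le\eta$. Put $f=e-\mu$ and $S_n=\sum_{i<n}v_if_i$.

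Let $B=2\sqrt m\,(4^s+1)$. By (1) and the definition of $\bar H$, there is $N$ such that every interval $I$ of length $N$ satisfies
$$\sum_{n\in I}|\langle y,v_n\rangle|\ge\frac{N|y|}{2\sqrt m},\qquad\sum_{n\in I}H(\langle y,v_n\rangle)\le N(J_*+\eta)\qquad(|y|\le B+1).$$
For a small $\varepsilon>0$, put $y_i=\varepsilon S_{iN}$. For $iN\le n<(i+1)N$, set $p_n=\langle y_i,v_n\rangle$ and choose $e_n$ in the given coset to minimize $|e|^s+p_ne$. Write $y_{i+1}=y_i+\varepsilon\Delta_i$.

While $|y_i|\le B+1$, the moves and $\Delta_i$ are bounded independently of $\varepsilon$. By (10), $p_nf_n\le4^s-|p_n|$. Thus $\langle y_i,\Delta_i\rangle\le-N$ whenever $B\le|y_i|\le B+1$. For small $\varepsilon$, induction gives $|y_i|\le B+1$ for all $i$. Hence $e_n$ and $S_n$ are bounded, uniformly over the choice of $\mu$.

On the $i$-th interval,
$$\sum|e_n|^s\le N(J_*+C\eta)-\langle y_i,\Delta_i\rangle=N(J_*+C\eta)+\frac{|y_i|^2-|y_{i+1}|^2}{2\varepsilon}+\frac\varepsilon2|\Delta_i|^2.$$
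So for a small fixed $\varepsilon$ the average cost is at most $J_*+C\eta$, with $C$ independent of $\eta$.

It remains to choose $\mu$ so that $w$ is bounded. For $0<\rho<1$, put
$$F_\zeta=\frac{1-\zeta z^{-1}}{1-\rho\zeta z^{-1}},\qquad F=\prod_{\zeta\in Z}F_\zeta^{\,k},\qquad\Pi=\prod_{\zeta\in Z}(1-\zeta z^{-1}),\qquad\mu=(F-1)f.$$
The filter $F-1$ is real and strictly causal. We have $\|F_\zeta\|_1=2$ and
$$(F_\zeta-1)(1-\zeta z^{-1})=-(1-\rho)\zeta z^{-1}F_\zeta.$$
Telescoping the product gives $\|(F-1)\Pi\|_1=O(1-\rho)$. Partial fractions give $|(\Pi^{-1}f)_n|\le C|S_{n+1}|$. For $\rho$ close to $1$, induction on $n$ therefore yields $|\mu_n|\le\eta$, as required.

Finally, $w=(a/b)Ff$. The filter $(a/b)F$ is stable and $f$ is bounded, so $|w_n|\le K_0(\eta)$. By Lemma 1(a), $J\le J_*+C\eta$ whenever $K\ge K_0(\eta)$. ∎

### F. Proof of Theorem 2

Suppose the normalized performance is $1+\varepsilon<\infty$, where $\varepsilon\ge0$. The modulator satisfies $w=\Theta\nu$, so $e=F\nu$ with $F=(b/a)\Theta$ and $F(\infty)=1$. Since $\delta\le2$, the input can produce any sequence $\nu$ with values in $(-1,1)$. Taking a single pulse shows that the impulse response of $F$ grows at most linearly. Thus $F$ is analytic in $|z|>1$.

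We first note that
$$\limsup_{N\to\infty}\ \max_{\nu\in\{\pm1\}^N}\frac1N\sum_{n<N}|(F\nu)_n|\le(1+\varepsilon)^{1/s}\le1+\varepsilon.\tag{11}$$
To see this, concatenate maximizing blocks of rapidly increasing length, scaled by a factor slightly below $1$. Since $|x+y|+|x-y|\ge2|y|$, the sign of each block can be chosen so that its sum of absolute values is at least the sum it would produce from rest. Hölder's inequality then gives (11).

Fix $\vartheta\in\mathbb R$ and $0<\rho<1$. Let $\varphi_n$ be a uniform random phase, resampled at each step with probability $1-\rho$. Given the phases, let the $\nu_n$ be independent signs with means $\cos(n\vartheta+\varphi_n)$. For $j\ge1$ we have $\mathbb E\nu_n\nu_{n-j}=\frac12\rho^j\cos j\vartheta$. Hence
$$\mathbb E|(F\nu)_n|\ge\mathbb E\,\nu_n(F\nu)_n\longrightarrow1+\tfrac12\operatorname{Re}\big(F(e^{i\vartheta}/\rho)-1\big).$$
By (11), the harmonic function $1+2\varepsilon-\operatorname{Re}F$ is nonnegative in $|z|>1$. Its value at infinity is $2\varepsilon$.

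Let $\zeta\in Z$ have multiplicity $k$. For $\rho$ near $1$, Harnack's inequality gives
$$1-\frac{4\varepsilon}{1-\rho}\le|F(\zeta/\rho)|\le C(1-\rho)^k(K+2).$$
Choose $1-\rho=c(K+2)^{-1/k}$ so that the right side is at most $1/2$. Then $\varepsilon\ge(1-\rho)/8$. ∎
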